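\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\uu}{\bm{u}}
\newcommand{\pnom}{\bm{\pi}_{\mathrm{nom}}}
\newcommand{\son}{\sigma_{\mathrm{on}}}
\newcommand{\sfl}{\underline{\sigma}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Short Proof of Probabilistic Safety for Event-Triggered Gaussian Process Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lederer, Begzadi\'c, Hirche, Cort\'es and Herbert control an unknown control-affine system through a barrier-based safety filter whose Gaussian process model is updated at triggering events. Their main theorem states that the system is safe, with a prescribed probability, through any finite number of events. We give a short proof with the same confidence bands and the same probability. The setting is theirs: trajectories in a compact state space, unconstrained inputs, a continuous nominal controller, and a Bayesian model in which the Gaussian process posterior is taken as the conditional law given the online data. The proof uses the Gaussian tail bound and Peano's existence theorem. It needs no Lipschitz property of the filter or of the posterior standard deviation, no invariance theorem, and no analysis of the excitation. A separate calculation shows that an initial margin and a sufficiently large excitation keep consecutive events distinct.
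\end{abstract}

\begin{IEEEkeywords}
Control barrier functions, Gaussian processes, event-triggered learning, forward invariance.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{control} barrier function (CBF) turns a state constraint into an inequality on the input \cite{ames}. If the coefficients of this inequality are unknown, one can estimate them with Gaussian processes (GPs) and tighten the inequality by the estimation error. The tightened inequality may then have no solution. The algorithm of Lederer et al.\ \cite{source} monitors a feasibility margin and takes a new measurement whenever the margin falls to a threshold. This note gives a simpler proof of its safety guarantee \cite[Theorem~1]{source}.

\subsubsection*{Related Work}
Casta\~neda et al.\ \cite{castaneda} proposed event-triggered sampling in a safe input direction, with additional assumptions on the model at each update. Capone et al.\ \cite{capone} restore feasibility by a different, bandit-based exploration rule. For the algorithm of \cite{source}, the only proof we know is the original one. It imports a uniform error bound and a posterior variance bound from \cite{howdata}, Lipschitz continuity of the posterior standard deviation, and a sensitivity result for second-order cone programs \cite{mestres}. It then combines existence and uniqueness theory for discontinuous differential equations with Nagumo's theorem.

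Several of our ingredients are well known. Passing from a finite grid to a uniform GP bound is the method of \cite{srinivas,uniform}. The continuity of the filter is an instance of Berge's maximum theorem \cite{berge}, which we prove directly. Invariance under a strict differential inequality is classical; see \cite{konda,regularity} for barrier arguments without uniqueness of solutions. The variational formula for the posterior variance is standard in kriging \cite{stein}. The algorithm, the union bound over its stages, and the comparison of the means before and after an update come from \cite{source}.

\subsubsection*{Contribution}
We work in the model of \cite{source}, which includes a compact state space and the validity of the GP posterior for online data (Section~\ref{sec:problem}). Three observations shorten the proof.
\begin{itemize}
\item In each cell of a grid, we test the model at the point of \emph{least posterior variance}. No regularity of the variance beyond continuity is then needed, and the resulting error bound is strict.
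\item A strict error bound makes the barrier function increase whenever it vanishes. Every solution is therefore safe, and continuity of the filter is all that remains to be shown.
\item The trigger itself confines the motion to states where the filter is feasible. Safety thus holds for \emph{any} finite excitation. The amplitude matters only for restoring the margin, which we verify with a single trial estimator.
\end{itemize}
We do not address uniqueness of trajectories or Zeno behavior. Neither is part of the statement of \cite[Theorem~1]{source}.

\subsubsection*{Outline}
Section~\ref{sec:problem} fixes the model. Section~\ref{sec:main} states the results and compares them with \cite{source}. Section~\ref{sec:example} shows why a Lipschitz argument is best avoided, and Section~\ref{sec:end} concludes. The proofs are in the Appendix.

\section{Problem Formulation and Preliminaries}\label{sec:problem}

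\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\bm{e}_i$ for the $i$th unit vector. A superscript $+$ marks a quantity after a model update. State arguments are omitted when they are clear.

\subsection{Problem Setting}
The system is
\begin{equation}\label{eq:sys}
\dot{\x}=\bm{f}(\x)+\bm{G}(\x)\uu,\qquad \uu\in\R^m,
\end{equation}
where $\bm{f}$ and $\bm{G}$ are unknown Lipschitz functions on $\R^n$. The state space $\X\subset\R^n$ is compact, and $D_j$ denotes its extent along the $j$th coordinate. As in \cite{source}, the model is posed on $\X$, so trajectories are considered only while they stay in $\X$. Safety means remaining in $\C=\{\x\in\X:\psi(\x)\ge0\}$.

\begin{assumption}\label{as:reg}
The barrier function $\psi$ is continuously differentiable, $\alpha$ is continuous with $\alpha(0)=0$, and the nominal controller $\pnom:\R^n\to\R^m$ is continuous.
\end{assumption}

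Put $c_0=\nabla\psi^T\bm{f}+\alpha(\psi)$ and $\bm{c}^T=[c_1,\dots,c_m]=\nabla\psi^T\bm{G}$. Along \eqref{eq:sys},
\begin{equation}\label{eq:psidot}
\tfrac{\mathrm d}{\mathrm dt}\psi(\x)+\alpha(\psi(\x))=c_0(\x)+\bm{c}^T(\x)\uu .
\end{equation}
A measurement at $(\x,\uu)$ returns $y=c_0(\x)+\bm{c}^T(\x)\uu+\omega$, with independent noise $\omega\sim\mathcal N(0,\son^2)$ and $\son>0$.

Given kernels $k_0,\dots,k_m$ and data $(\x^{(l)},\uu^{(l)},y^{(l)})$, set $u_0^{(l)}=1$. Define the vectors $\bm{\kappa}_i(\x)$ and the positive definite matrix $\bm{K}$ by
\begin{align*}
[\bm{\kappa}_i(\x)]_l&=u_i^{(l)}k_i(\x,\x^{(l)}),\\
K_{ll'}&=\sum_{i=0}^m u_i^{(l)}k_i(\x^{(l)},\x^{(l')})u_i^{(l')}+\son^2\,1_{\{l=l'\}} .
\end{align*}
The GP posterior of $c_i$ has mean and variance
\begin{equation}\label{eq:post}
\mu_i=\bm{\kappa}_i^T\bm{K}^{-1}\bm{y},\qquad
\sigma_i^2=k_i(\x,\x)-\bm{\kappa}_i^T\bm{K}^{-1}\bm{\kappa}_i .
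\end{equation}

\begin{assumption}\label{as:gp}
Each $c_i$, $i=0,\dots,m$, has the prior $\mathcal{GP}(0,k_i)$. The kernel $k_i$ is stationary and four times continuously differentiable, with $k_i(\x,\x)=s_i^2$. Given the data collected up to any update, $c_i$ is distributed according to the GP posterior \eqref{eq:post}.
\end{assumption}

The last sentence spells out the Bayesian premise that \cite{source} uses whenever it applies its error bound to online data. It treats the sampling locations as uninformative about the $c_i$. In closed loop this is a modeling assumption, and neither \cite{source} nor this note derives it from the prior alone. Our proof of the theorem uses it only in Lemma~\ref{lem:band}.

\section{Safety of Event-Triggered Learning}\label{sec:main}

The algorithm runs in stages $N=1,2,\dots$, each with a fixed data set. We suppress the dependence of the model on $N$.

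\subsection{Confidence Bands}
Fix $\tilde\delta\in(0,1)$ and put
\begin{equation*}
p_N=\frac{1}{2(m+1)}\cdot\frac{6\tilde\delta}{\pi^2N^2}\le\frac14 .
\end{equation*}
Stage $N$ uses three parameters for each $i=0,\dots,m$:
\begin{itemize}
\item a number $L_i$ such that, under the prior, $c_i$ is $L_i$-Lipschitz on $\X$ with probability at least $1-p_N$;
\item a Lipschitz constant $\ell_i$ of $\mu_i$ on $\X$;
\item a floor $\sfl_i>0$.
\end{itemize}
The last two may be any such functions of the data. In \cite{source}, $L_i$ is the explicit value given by \cite[Theorem~3.2]{uniform}, and $\ell_i$ is the sum of Lipschitz constants of $\mu_i$ and $\sigma_i$. The half-width $w_i$ of the band is defined by
\begin{align}
A_i&=\frac{\sqrt n\,(L_i+\ell_i)}{2\sfl_i},\qquad V=\prod_{j=1}^n(1+D_j),\notag\\
\beta_i&=8\log\frac{V(1+A_i)^n}{p_N},\label{eq:beta}\\
w_i(\x)&=\sqrt{\beta_i}\,\max\{\sigma_i(\x),\sfl_i\}.\notag
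\end{align}

\begin{lemma}\label{lem:band}
Under Assumption~\ref{as:gp}, the following event $\E$ has probability at least $1-\tilde\delta$: in every stage that is reached,
\begin{equation}\label{eq:band}
|c_i(\x)-\mu_i(\x)|<w_i(\x)\quad\text{for all }\x\in\X,\ 0\le i\le m .
\end{equation}
\end{lemma}

\subsection{The Safety Filter}
Let $\hat c_0=\mu_0-w_0$, and define the tightened constraint and the margin by
\begin{align*}
\phi(\x,\uu)&=\hat c_0+\sum_{i=1}^m\mu_iu_i-\Big(m\sum_{i=1}^m w_i^2u_i^2\Big)^{1/2},\\
\Gamma(\x)&=\max_{1\le i\le m}\frac{|\mu_i(\x)|}{\sqrt m\,w_i(\x)} .
\end{align*}
Both functions are continuous. The filter is
\begin{equation}\label{eq:filter}
\bm{\pi}(\x)=\arg\min\{\|\uu-\pnom(\x)\|:\ \phi(\x,\uu)\ge0\}.
\end{equation}

\begin{proposition}\label{prop:filter}
Under Assumptions~\ref{as:reg} and~\ref{as:gp}, problem \eqref{eq:filter} has a unique solution at each point of the open set $\Omega=\{\x\in\R^n:\Gamma(\x)>1\}$, and $\bm{\pi}$ is continuous on $\Omega$. If \eqref{eq:band} holds, then for all $\x\in\X$ and all $\uu$,
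\begin{equation}\label{eq:strict}
c_0(\x)+\bm{c}^T(\x)\uu>\phi(\x,\uu).
\end{equation}
\end{proposition}

\subsection{The Excitation}
Fix $\epsilon,\gamma>0$. For an update at $\x$, let $i$ attain the maximum in $\Gamma(\x)$ and choose an amplitude $\bar u\in(0,\infty)$. With $\xi=\mu_i-\sgn(\mu_i)\sqrt m\,w_i$, the excitation is $\uu=v\bm{e}_i$, where
\begin{equation}\label{eq:exc}
v=\sgn(\xi)\max\{\bar u,\,-\hat c_0/|\xi|\}.
\end{equation}
If $\xi=0$, we set $v=\bar u$. We call the update \emph{tuned} if
\begin{equation}\label{eq:tuned}
\begin{split}
&\sqrt{\beta_i^+}\,\max\Big\{\sfl_i^+,\frac{\sqrt{s_0^2+\son^2}}{\bar u}\Big\}\le\eta,\\
&\text{where}\quad \eta=\frac{\epsilon\,w_i(\x)}{\sqrt m\,(1+\epsilon+\gamma)+1}.
\end{split}
\end{equation}

\begin{proposition}\label{prop:exc}
Let Assumption~\ref{as:gp} hold, and consider a tuned update at $\x\in\X$ with $\Gamma(\x)\ge1+\epsilon$. Then $\phi(\x,v\bm{e}_i)\ge0$, and on $\E$ we have $\Gamma^+(\x)\ge1+\epsilon+\gamma$.
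\end{proposition}

\subsection{The Safety Theorem}
Algorithm~\ref{alg} restates the scheme of \cite{source}. An \emph{execution} is a measurable choice of a closed-loop solution in each stage.

\begin{algorithm}[t]
\caption{Event-triggered learning, after \cite{source}}\label{alg}
\begin{algorithmic}[1]
\For{$N=1,2,\dots$}
\State form the model of stage $N$ from the current data
\State apply $\uu=\bm{\pi}(\x)$ on $[t_{N-1},t_N)$, where
\Statex \qquad\quad $t_N=\inf\{t\ge t_{N-1}:\Gamma(\x(t))\le1+\epsilon\}$
\State if $t_N<\infty$, apply \eqref{eq:exc} at the instant $t_N$
\State add the resulting measurement to the data
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:reg} and~\ref{as:gp} hold, let $\x(t_0)\in\C$, and consider Algorithm~\ref{alg} on the state space $\X$.
\begin{enumerate}
\item[(i)] For any finite amplitudes, the control law is well defined: the filter is applied only where it has a unique solution, every excitation is finite, and every stage has a closed-loop solution. For each execution, with probability at least $1-\tilde\delta$,
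\[
\x(t)\in\C\quad\text{for all }t\in[t_0,t_{\bar N})\text{ and all }\bar N\in\mathbb N .
\]
\item[(ii)] Suppose also that $\Gamma(\x(t_0))\ge1+\epsilon$ in the first stage and that all updates are tuned. Then the following holds on the same event. Every update occurs at $\Gamma=1+\epsilon$, its excitation satisfies $c_0+\bm{c}^T\uu>0$, and the next stage has positive length.
\end{enumerate}
\end{theorem}

\subsection{Comparison with the Original Statement}
Part (i) is \cite[Theorem~1]{source}, with the trigger defined there. It does not require the initial margin or the CBF inequality for the true system. Part (ii) adds the recursive feasibility that the original proof establishes along the way. Three details of the text of \cite{source} need comment.

First, the trigger is printed with $\mu_i$ in place of $|\mu_i|$, while the feasibility and initial conditions use $|\mu_i|$. The signed ratio is at most $\Gamma$, so the proof of (i) applies to either form.

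Second, the smallest amplitude allowed by \eqref{eq:tuned} is $\eta^{-1}(\beta_i^+(s_0^2+\son^2))^{1/2}$. This is the value obtained by solving the last inequality in the proof of \cite[Proposition~2]{source}. The formula printed in that proposition has an extra factor $s_i$, which we read as a misprint. Part (i) covers the printed amplitude for every $s_i$, and part (ii) covers it for $s_i\ge1$. The condition on $\sfl_i^+$ in \eqref{eq:tuned} is the one in \cite{source}.

Third, the pseudocode in \cite{source} tests $\Gamma=1+\epsilon$, while the definition of the trigger tests $\Gamma\le1+\epsilon$. By (ii), the two tests give the same execution on $\E$ when the initial margin holds and the updates are tuned. We make no claim for the equality test with untuned updates.

\begin{remark}[Tuning before the measurement]
As in \cite{source}, condition \eqref{eq:tuned} involves $\beta_i^+$, which depends through $\ell_i^+$ on the measurement about to be taken. This dependence can be removed, because Theorem~\ref{thm} remains true with $\ell_i=0$.

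To see this, we use Anderson's inequality \cite{anderson}: if $X$ and $Y$ are centered Gaussian vectors with $\operatorname{Cov}X\preceq\operatorname{Cov}Y$, then $P(X\in S)\ge P(Y\in S)$ for every closed symmetric convex set $S$. Given the data, $c_i-\mu_i$ is a centered GP with covariance $k_i(\x,\x')-\bm{\kappa}_i^T(\x)\bm{K}^{-1}\bm{\kappa}_i(\x')$, which is dominated by $k_i$. Being $L_i$-Lipschitz on a finite set is a closed symmetric convex condition. Letting the finite sets increase to a dense subset of $\X$ shows that $c_i-\mu_i$ is $L_i$-Lipschitz with conditional probability at least $1-p_N$. This replaces the only use of the Lipschitz property of $\mu_i$ in the proof of Lemma~\ref{lem:band}.

With $\ell_i=0$, one meets \eqref{eq:tuned} by choosing $\sfl_i^+$ small and then $\bar u$ large, since $\sqrt{\beta_i^+}\,\sfl_i^+\to0$ as $\sfl_i^+\to0$. Data-independent Lipschitz bounds for the GP error are known from work of Takeno et al.; see \cite[Lemma~2.2]{qing}.
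\end{remark}

\section{An Example of a Non-Lipschitz Filter}\label{sec:example}

The proof in \cite{source} obtains invariance, and also uniqueness of the trajectory, from Lipschitz continuity of $\bm{\pi}$. Smooth coefficients and a margin $\Gamma>1$ do not imply this property.

Take $m=2$, $(\mu_1,\mu_2)=(\sqrt2,0)$, $w_1=w_2=1/\sqrt2$ and $\pnom=(-1,1)$. Let $\hat c_0=-a$, where $a$ is a state coordinate. Then $\Gamma=\sqrt2$, and the constraint is $\sqrt2u_1-\|\uu\|\ge a$. Denote the solution by $\uu(a)$. For $a=0$, the feasible set is the cone $u_1\ge|u_2|$, and $\uu(0)=\bm 0$. For $a>0$, the constraint is active and $\uu(a)\ne\bm0$. With $\bm d=\uu(a)/\|\uu(a)\|$, optimality gives
\[
\uu(a)+(1,-1)=\lambda\big((\sqrt2,0)-\bm d\big)\quad\text{for some }\lambda>0 .
\]
As $a\downarrow0$, the left side tends to $(1,-1)$ by continuity of the filter. Every limit point of $\bm d$ is thus a unit vector with $d_1+d_2=\sqrt2$, so $\bm d\to(1,1)/\sqrt2$. Hence $a/\|\uu(a)\|=\sqrt2d_1-1\to0$, and $\uu(\cdot)$ is not Lipschitz at $0$.

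Theorem~\ref{thm} is unaffected, because it applies to every solution. Where the filter is locally Lipschitz, the solution is also unique by the Picard--Lindel\"of theorem.

\section{Conclusions}\label{sec:end}
In the Bayesian model of \cite{source}, safety through any finite number of events follows from a strict confidence band and a continuous filter. The excitation serves only to restore the margin. Apart from Lemma~\ref{lem:band}, the proof is pathwise, so its conclusions hold on any event on which \eqref{eq:band} is valid in all stages. It would be useful to have such a band without the premise that closed-loop sampling locations are uninformative.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:band}}
Fix $N$ and $i$. Write $A=A_i$, $r=\sqrt{\beta_i}/2$ and $\Delta=c_i-\mu_i$. Outside an event of probability $p_N$, the function $c_i$ is $L_i$-Lipschitz, so $\Delta$ is $(L_i+\ell_i)$-Lipschitz.

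Cover $\X$ by closed cubes of side $1/(1+A)$. At most $\prod_j(1+D_j(1+A))\le V(1+A)^n$ cubes are needed. In each cube that meets $\X$, choose a point $\bm z\in\X$ at which $\sigma_i$ is smallest. These points depend only on the data. Given the data, $\Delta(\bm z)\sim\mathcal N(0,\sigma_i^2(\bm z))$, so $|\Delta(\bm z)|>r\sigma_i(\bm z)$ has probability at most $e^{-r^2/2}$. By \eqref{eq:beta}, the probability that this occurs at any chosen point is at most $V(1+A)^ne^{-r^2/2}=p_N$.

Exclude both events. Let $\x\in\X$, and let $\bm z$ be the point chosen in a cube containing $\x$. With $\theta=A/(1+A)$,
\[
|\Delta(\x)|\le r\sigma_i(\bm z)+\frac{\sqrt n\,(L_i+\ell_i)}{1+A}\le r\sigma_i(\x)+2\theta\sfl_i .
\]
Since $p_N\le1/4$, $\log4>1>\theta$ and $\log(1+A)\ge\theta$, we have
\[
r^2\ge2\log4+2\log(1+A)>4\theta\ge4\theta^2 .
\]
Thus $2\theta<r$, and $|\Delta(\x)|<2r\max\{\sigma_i(\x),\sfl_i\}=w_i(\x)$. Over all $i$ and $N$, the excluded events have total probability at most $\sum_{N}2(m+1)p_N=\tilde\delta$. \hfill$\blacksquare$

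\subsection{Proof of Proposition~\ref{prop:filter}}
Let $\x\in\Omega$, and let $i$ attain the maximum in $\Gamma(\x)$. The concave function $\phi(\x,\cdot)$ tends to $+\infty$ along the ray through $\sgn(\mu_i)\bm e_i$. The feasible set is therefore nonempty, closed and convex, and it has a unique point nearest to $\pnom(\x)$. By concavity, the inputs with $\phi(\x,\uu)>0$ are dense in this set.

Let $\x_k\to\x$. Each such input $\uu$ is feasible at $\x_k$ for large $k$, so
\[
\limsup_{k\to\infty}\|\bm\pi(\x_k)-\pnom(\x_k)\|\le\|\uu-\pnom(\x)\| .
\]
By density, this also holds for $\uu=\bm\pi(\x)$. Hence $\bm\pi(\x_k)$ is bounded, and each of its limit points is feasible and optimal at $\x$. It follows that $\bm\pi(\x_k)\to\bm\pi(\x)$.

Finally, \eqref{eq:band} and the Cauchy--Schwarz inequality give
\[
c_0+\bm c^T\uu>\hat c_0+\sum_{i=1}^m(\mu_iu_i-w_i|u_i|)\ge\phi(\x,\uu).
\]
\hfill$\blacksquare$

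\subsection{Proof of Proposition~\ref{prop:exc}}
All functions are evaluated at $\x$. Since $|\mu_i|\ge\sqrt m(1+\epsilon)w_i$, the number $\xi$ is nonzero and has the sign of $\mu_i$. Hence $\phi(\x,v\bm e_i)=\hat c_0+|\xi||v|\ge0$ by \eqref{eq:exc}.

Completing the square in \eqref{eq:post} gives
\[
(\sigma_i^+)^2=\min_{\bm a}\big(s_i^2-2\bm a^T\bm\kappa_i^++\bm a^T\bm K^+\bm a\big).
\]
Let $\bm a$ have last entry $1/v$ and all other entries zero. This corresponds to estimating $c_i$ by $y/v$, and it yields
\[
(\sigma_i^+)^2\le s_i^2-2s_i^2+\frac{s_0^2+v^2s_i^2+\son^2}{v^2}=\frac{s_0^2+\son^2}{v^2}.
\]
As $|v|\ge\bar u$, condition \eqref{eq:tuned} implies $w_i^+\le\eta$. On $\E$, both bands contain $c_i$, so
\[
|\mu_i^+|\ge|\mu_i|-w_i-w_i^+\ge\epsilon w_i-\eta=\sqrt m\,(1+\epsilon+\gamma)\,\eta .
\]
Dividing by $\sqrt m\,w_i^+$ gives $\Gamma^+\ge1+\epsilon+\gamma$. \hfill$\blacksquare$

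\subsection{Proof of Theorem~\ref{thm}}
(i) The excitations are finite by \eqref{eq:exc}. They act at single instants and do not move the state. A stage that starts with $\Gamma\le1+\epsilon$ has length zero and does not use the filter.

Every other stage starts in $\Omega$, where $\bm f+\bm G\bm\pi$ is continuous by Proposition~\ref{prop:filter}. A continuous vector field on an open set has a $C^1$ solution through every point, and each solution can be continued for as long as it stays in a compact subset \cite[Chapter~II, Theorems~2.1 and~3.1]{hartman}. Until $t_N$, the state lies in the compact subset $\{\x\in\X:\Gamma(\x)\ge1+\epsilon\}$ of $\Omega$. The solution thus exists throughout the stage, including at $t_N$ if $t_N$ is finite.

Now work on $\E$, which has probability at least $1-\tilde\delta$ by Lemma~\ref{lem:band}. By \eqref{eq:psidot}, \eqref{eq:filter} and \eqref{eq:strict},
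\[
\tfrac{\mathrm d}{\mathrm dt}\psi(\x(t))>-\alpha(\psi(\x(t)))
\]
throughout the stage. Suppose that the stage starts in $\C$ and that $\psi(\x(t'))<0$ at some time $t'$ in it. Let $s$ be the last time before $t'$ with $\psi(\x(s))=0$. The right derivative of $\psi(\x(\cdot))$ at $s$ is then nonpositive, whereas the display makes it positive. So a stage that starts in $\C$ stays in $\C$, up to and including its endpoint. Induction on $N$ proves (i).

(ii) If a stage starts with $\Gamma\ge1+\epsilon$, then by continuity its update occurs at $\Gamma=1+\epsilon$. On $\E$, Proposition~\ref{prop:exc} and \eqref{eq:strict} show that the excitation satisfies $c_0+\bm c^T\uu>0$ and that the next stage starts with $\Gamma\ge1+\epsilon+\gamma$. That stage has positive length, again by continuity. Induction on $N$ proves (ii). \hfill$\blacksquare$

\end{document}
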